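# The Minty Condition on Unknown Scales: Complexity of Box-Constrained Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection method of Solodov and Svaiter rests on the inequality $\langle F(x),x-x^*\rangle\ge0$. A variational inequality on a box is unaffected by an increasing change of each variable, but this inequality is not. We study its invariant form $\sum_jF_j(x)s_j(x_j)\ge0$, where the increasing functions $s_j$ vanish at $x_j^*$ and are unknown to the solver. Suppose the $s_j$ satisfy a scale-invariant Hölder condition with a fixed exponent and have short piecewise polynomial approximations. Then a randomized method finds an $\varepsilon$-solution in expected time polynomial in the dimension $n$, the regularity constant of the $s_j$, and the logarithms of $1/\varepsilon$ and of the conditioning parameters. The approximation hypothesis cannot be replaced by bounds on any fixed number of derivatives. For $n=2^d$, bounded $(1/\varepsilon)$-Lipschitz maps $F$, and functions $s_j$ arbitrarily $C^k$-close to $t-x_j^*$, every randomized method needs $\Omega\big((\log\frac1\varepsilon/\log\log\frac1\varepsilon)^{d+1}\big)$ evaluations in the worst case.

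**Key words.** variational inequalities, Minty condition, separable Lyapunov functions, cutting planes, oracle complexity

**AMS subject classifications.** 90C33, 90C60, 65K15, 68Q25

## 1. Introduction

Let $C=[0,1]^n$ and let $F:C\to\mathbb R^n$ be continuous. The problem VI$(F,C)$ asks for $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$

We call $x\in C$ an *$\varepsilon$-solution* if the residual $r(x)=x-P_C[x-F(x)]$ satisfies $\|r(x)\|_\infty\le\varepsilon$.

Building on [14], Solodov and Svaiter [17] gave a method that converges on any closed convex set, provided solutions exist and satisfy

$$\langle F(x),x-x^*\rangle\ge0\quad\text{for all }x\in C.\tag{1.2}$$

Ye and He [18] showed that one such point $x^*$ suffices; this is the *Minty condition*. Anagnostides, Farina, Sandholm, and Zhang [1] proved that it makes Lipschitz problems solvable in time polynomial in $n$ and $\log(1/\varepsilon)$.

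On a box, (1.1) involves only the order of each variable, whereas (1.2) depends on how that variable is measured. Call a continuous, strictly increasing function $s:[0,1]\to[-1,1]$ having a zero a *scale*. After an increasing change of each variable and a normalization, (1.2) becomes

$$\langle F(x),s(x)\rangle=\sum_{j=1}^nF_j(x)s_j(x_j)\ge0\quad\text{for all }x\in C,\tag{1.3}$$

where $s_j$ is a scale vanishing at $x_j^*$. Thus the squared distance to $x^*$ is replaced by a separable convex Lyapunov function.

Condition (1.3) is strictly weaker than (1.2), as shown by $F(x)=((x_2-\frac12)^3,\frac12-x_1)$. It holds for $F=A\varphi+\psi$ whenever $\varphi,\psi$ are continuous, increasing, coordinatewise maps and some positive diagonal scaling of the rows of $A$ is positive semidefinite. It also holds for $F(x)=x-\Phi(x)$ if $\Phi:C\to C$ does not increase a weighted $\ell_p$ distance to $x^*$, with $1<p<\infty$.

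We ask whether (1.3) permits a polynomial method when *only $F$ can be evaluated*. The answer depends on the regularity of the unknown scales. Write $s[I]$ for the increment of $s$ over an interval $I$.

**Definition 1.1.** Let $K\ge1$ be an integer and $0<b\le1$. A scale $s$ is *$(K,b)$-tame* if the following hold.

- **(T1)** $s[I]\le K(|I|/|J|)^b\,s[J]$ for all intervals $I\subset J\subset[0,1]$.
- **(T2)** For each integer $\ell\ge1$, $s$ is uniformly within $2^{-\ell}$ of a piecewise polynomial with at most $K\ell$ pieces, each of degree at most $K\ell$.

Condition (T1) is a quantitative form of quasisymmetry [3]. The approximations in (T2) need not be continuous, and their knots are arbitrary. Polynomial scales, signed powers with any center, and convex combinations of tame scales are all tame.

We prove two results.

1. For fixed $b$, problems satisfying (1.3) with unknown $(K,b)$-tame scales can be solved in expected time polynomial in $n$, $K$, and the logarithmic precision parameter $L$ of (2.1) (Theorem 2.1).
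2. Without (T2) there is no polynomial method. This holds even if the solution is unique and the scales are arbitrarily close to those of (1.2) in $C^k$, for any fixed $k$ (Theorem 3.1).

Apart from [1], the closest work concerns fixed points. Polynomial query bounds for $\ell_p$-contractions were obtained in [5, 13]. Daskalakis, Farina, and Zhang [7] achieved polynomial time for even $p$, using the fact that $|t|^p$ is then a polynomial. Fan and Kim [10] did so for nonexpansive maps of the cube in every fixed $\ell_p$ norm with $1\le p<\infty$; see also [20].

Those theorems concern a fixed norm and assume an inequality for every pair of points. Ours assumes an inequality relative to a single point, and its Lyapunov function is an unknown member of an infinite-dimensional class. In particular, each variable may have its own unknown weight and exponent (Corollary 2.1). Our result does not subsume theirs: [1, 7] allow general convex sets, and [10] is deterministic and includes $p=1$.

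The method reads (1.3) as a linear inequality in the unknown function $s$. A linesearch of the kind used in [17] makes the inequality strict. On a small box containing no knot, we combine such inequalities into a cut of depth $\tau$. A random choice of the box meets a knot with probability of order $\tau$, while about $\tau^{-1/(1+b)}$ cuts suffice. For small $\tau$, the entire run is therefore likely to avoid the knots without ever locating them.

Several ingredients are borrowed. Combining cuts by duality follows [15, 16, 19], and the finite-dimensional polynomial model is related to [7]. The exponent $1/(1+b)$ is an entropy exponent of the type found by Birman and Solomjak [4]. Improving upper bounds and then rescaling is in the spirit of [6]. The lower bound iterates the idea, used in [9], of hiding each step of one binary search behind another.

## 2. The algorithm and its complexity

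Write $\lg=\log_2$. Fix $b$, and decrease it if necessary so that $1/b$ is an integer. Let $\varepsilon<1$ be a power of two. Throughout this section, (1.3) holds with $(K,b)$-tame scales, and $L$ is an integer such that

$$\begin{gathered}\varepsilon\ge2^{-L},\qquad \|F(x)\|_\infty\le2^L,\qquad s_j(1)-s_j(0)\ge2^{-L},\\ \|x-x'\|_\infty\le2^{-L}\ \Longrightarrow\ \|F(x)-F(x')\|_\infty\le\varepsilon/4.\end{gathered}\tag{2.1}$$

Such an $L$ exists by continuity. If $F$ is Lipschitz, its Lipschitz constant enters $L$ logarithmically.

The input consists of $n,K,L,\varepsilon$ and an oracle that evaluates $F$ at rational points to any requested number of binary digits. "Polynomial" means bounded by a polynomial in $n,K,L$ that depends only on $b$. Put $\eta=(2K)^{-1/b}$.

**Lemma 2.1.** *Let $s$ satisfy* (T1). *If $J\subset[0,1]$ is obtained by extending one end of $I$ by at most $\eta|I|$, then $s[J]\le2s[I]$. Moreover,*

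$$s[I]\ge\tfrac14|I|^{1/\eta}\,(s(1)-s(0)).$$

*Proof.* By (T1), $s[J\setminus I]\le K\eta^bs[J]=s[J]/2$, which gives the first assertion. Extend $I$ repeatedly by the factor $1+\eta$, first to the right and then to the left, truncating at the ends of $[0,1]$. Since $\lg(1+\eta)\ge\eta$, this reaches $[0,1]$ in at most $2+\eta^{-1}\lg(1/|I|)$ steps. □

### The linesearch

Set $\mu=2^{-L-2-(L+1)/\eta}$, and let $\delta$ be the largest power of two not exceeding $\varepsilon\mu/(n2^{L+4})$. Note that $\lg(1/\delta)$ is polynomial. We use values $\tilde F$ with $\|\tilde F-F\|_1\le\varepsilon\mu/8$.

At a point $x\in C$, compute $\tilde r=x-P_C[x-\tilde F(x)]$. If $\|\tilde r\|_\infty\le3\varepsilon/4$, *accept* $x$. Otherwise choose $j$ with $|\tilde r_j|>3\varepsilon/4$, and let $\omega$ be the sign of $\tilde r_j$. Take the first $\alpha\in\{\varepsilon/2,\varepsilon/4,\dots\}$ for which

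$$z=x-\alpha\omega e_j\quad\text{satisfies}\quad\omega\tilde F_j(z)\ge\varepsilon/4,$$

and return $g=\tilde F(z)/\|\tilde F(z)\|_1$.

**Lemma 2.2.** *An accepted point is an $\varepsilon$-solution. At any other point, the linesearch ends after $O(L)$ evaluations, and*

$$\|g\|_1=1,\qquad\langle g,s(x)\rangle\ge\delta.\tag{2.2}$$

*Proof.* The first assertion follows from $\|\tilde r-r(x)\|_\infty\le\varepsilon/8$.

If $x$ is not accepted, the trial points are feasible and $\omega\tilde F_j(x)\ge|\tilde r_j|>3\varepsilon/4$. By (2.1), the test succeeds whenever $\alpha\le2^{-L}$. Hence the chosen step is at least $2^{-L-1}$, and Lemma 2.1 gives $\omega(s_j(x_j)-s_j(z_j))\ge\mu$. By (1.3),

$$\langle\tilde F(z),s(x)\rangle=\langle\tilde F(z),s(z)\rangle+\tilde F_j(z)\big(s_j(x_j)-s_j(z_j)\big)\ge-\frac{\varepsilon\mu}8+\frac{\varepsilon\mu}4 .$$

Finally, $\|\tilde F(z)\|_1\le n2^{L+1}$. □

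### A cut valid on a box

Put $D=K\lg(16/\delta)$. For the analysis, fix piecewise polynomials $P_j$ within $\delta/16$ of $s_j$, with at most $D$ pieces of degree at most $D$. Their division points are the *knots*.

**Lemma 2.3.** *Let $\mathcal A\subset\{1,\dots,n\}$ be nonempty. Suppose we are given nondegenerate rational intervals $W_j=[a_j^-,a_j^+]\subset[0,1]$ for $j\in\mathcal A$, and rational points $t_j\in[0,1]$ for $j\notin\mathcal A$, all of polynomial encoding length. In polynomial time one can find either an accepted point or a vector $G\in\mathbb Q^{\mathcal A}$ with the following property.*

*If no $W_j$ contains a knot of $P_j$, and $|s_j(t_j)|\le\delta/4$ for $j\notin\mathcal A$, then*

$$\sum_{j\in\mathcal A}G_js_j(a_j)>0,\qquad a_j=\begin{cases}a_j^-,&G_j\ge0,\\a_j^+,&G_j<0.\end{cases}\tag{2.3}$$

*Proof.* Represent a polynomial $q_j$ of degree at most $D$ by its values at $D+1$ equally spaced nodes of $W_j$, including the ends. Let $\mathcal Q$ be the box of tuples $q=(q_j)_{j\in\mathcal A}$ with nodal values in $[-4,4]$ and $q_j(a_j^-)\le0\le q_j(a_j^+)$. By Lagrange interpolation, $|q_j|$ on $W_j$ is at most $\Gamma=(D+1)D^D$ times its largest absolute nodal value.

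Given a rational $q\in\mathcal Q$, bisection finds $x_j\in W_j$ with $|q_j(x_j)|\le\delta/16$. By Markov's inequality for polynomials, it takes polynomially many steps. Set $x_j=t_j$ outside $\mathcal A$ and run the linesearch. Unless $x$ is accepted, we obtain a linear form

$$\phi(q')=\sum_{j\in\mathcal A}g_jq'_j(x_j),\qquad\phi(q)\le\delta/16 .$$

This form is $\Gamma$-Lipschitz in the maximum norm of the nodal values.

Run the central-cut ellipsoid method [11] on $\mathcal Q$. At a center $q\in\mathcal Q$, keep the halfspace $\phi(q')\ge\phi(q)$; at other centers, use a violated facet of $\mathcal Q$. After polynomially many steps, the ellipsoid has smaller volume than a cube of side $\delta/(16\Gamma)$. Let $x^k,g^k,\phi_k$ be the data collected.

No point of $\mathcal Q$ satisfies $\phi_k\ge\delta/8$ for all $k$. Otherwise a cube of that side, lying in $\mathcal Q$ and containing the point, would have survived every cut. By linear programming duality, we can compute convex weights $\pi_k$ with

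$$\sum_k\pi_k\phi_k(q)\le\delta/8\quad\text{for all }q\in\mathcal Q.$$

Return $G_j=\sum_k\pi_kg_j^k$.

Under the stated hypotheses, $P_j$ is a single polynomial on $W_j$. Define

$$q_j(t)=P_j(t)-P_j(a_j)+\frac\delta8\,\frac{t-a_j}{|W_j|}.$$

Since $P_j(a_j^+)-P_j(a_j^-)\ge-\delta/8$, we have $q\in\mathcal Q$. Also, $q_j$ is within $\delta/4$ of $s_j-s_j(a_j)$ on $W_j$. Thus (2.2) gives

$$\delta\le\sum_k\pi_k\langle g^k,s(x^k)\rangle\le\frac\delta8+\frac\delta4+\sum_{j\in\mathcal A}G_js_j(a_j).\qquad\square$$

### States and claims

Set

$$R=128n,\qquad m=(16KR)^{1/b},\qquad\rho=(\delta/(8K))^{1/b},\qquad H=n(2m+2).$$

The *state* of coordinate $j$ consists of a power of two $M_j$ and points $l_j\le t_j\le u_j$ of $[0,1]$. The coordinate is *active* if $M_j>\delta/4$. We aim to maintain

$$|s_j(t_j)|\le M_j\ \text{ for all }j,\qquad|s_j|\le RM_j\ \text{ on }[l_j,u_j]\ \text{ for active }j.\tag{2.4}$$

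To *reset* coordinate $j$ to $(t,M)$ means to set $t_j=t$, $M_j=M$, and $[l_j,u_j]=[t-\rho,t+\rho]\cap[0,1]$.

For active $j$, consider the unknown function

$$\sigma_j(\xi)=\frac{s_j(l_j+\xi(u_j-l_j))}{RM_j},\qquad0\le\xi\le1.$$

Divide $[0,1]$ into $m$ equal closed *cells*. The state carries the following *claims*, each of which may be true or false.

- **End claims:** "$\sigma_j(1)\ge1/4$", if $u_j<1$; and "$\sigma_j(0)\le-1/4$", if $l_j>0$.
- **Cell claims:** for each cell $I$, "$\sigma_j\ge1/(4R)$ on $I$" and "$\sigma_j\le-1/(4R)$ on $I$".

A claim is *open* until the algorithm rejects it. Rejections change the state as follows.

- If the right end claim is rejected, replace $u_j$ by $\min\{1,u_j+\eta(u_j-t_j)\}$. Treat the left end symmetrically.
- If both claims of a cell have been rejected, reset $j$ to $(t,M_j/2)$, where $t\in[l_j,u_j]$ corresponds to the left end of that cell.

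When a state changes, all its claims become open. Consequently, the end claims and at least one claim of each cell are always open. There are at most $H$ claims in total.

**Lemma 2.4.** *Suppose every coordinate is initially reset to $(1/2,1)$. Then at most*

$$Z=H\lg(4/\delta)\big(1+2\lceil\eta^{-1}\lg(1/\rho)\rceil\big)$$

*rejections can occur. As long as only false claims are rejected,* (2.4) *holds.*

*Proof.* An active coordinate uses at most $\lg(4/\delta)$ values of $M_j$. For each value, each end moves at most $\lceil\eta^{-1}\lg(1/\rho)\rceil$ times. Each state allows at most $2m+2$ rejections. This proves the count.

By (T1), $s_j$ changes by at most $\delta/4$ over a distance $\rho$. Hence a reset to $(t,M)$ establishes (2.4) whenever $|s_j(t)|\le M$. This covers the initial state.

If the right end claim is false, the increment of $s_j$ on $[t_j,u_j]$ is at most $RM_j/4+M_j$. By Lemma 2.1, the value at the new right end is at most $RM_j/2+3M_j\le RM_j$. The left end is symmetric.

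Finally, (2.4) and (T1) imply

$$|\sigma_j|\le1,\qquad\sigma_j[I]\le2K|I|^b.\tag{2.5}$$

So $\sigma_j$ varies by at most $1/(8R)$ on a cell. If both claims of that cell are false, then $|\sigma_j|\le3/(8R)$ there. The new point therefore satisfies $|s_j(t)|\le M_j/2$. □

### Candidate functions

Let $i_0$ be a positive multiple of $1/b$, to be chosen below, and put

$$\tau=2^{-(1+b)i_0},\qquad i_1=\lceil\lg(16K/\tau)\rceil/b .$$

A *candidate* is a tuple $f=(f_j)$, indexed by the active coordinates, of the form

$$f_j(\xi)=c_j^-(1-\xi)+c_j^+\xi+\sum_{i=0}^{i_1-1}\sum_{k=0}^{2^i-1}c_{jik}\Delta_{ik}(\xi).$$

Here $\Delta_{ik}$ is the symmetric hat function of height one on $[k2^{-i},(k+1)2^{-i}]$. We identify a candidate with its coefficient vector. The $c_{jik}$ with $i\ge i_0$ are called *fine*, and all other coefficients are *coarse*. There are $N\le n2^{i_1}$ fine coefficients and at most $n(2^{i_0}+1)$ coarse ones. Define

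$$D_1=K(\lg(1/\delta)+2i_1),\qquad B=34nKD_1^2\,\tau2^{i_0}/b,$$

$$\gamma=\frac{\tau}{8(i_1+1)},\qquad\lambda=\frac{\gamma}{\lceil\lg(2n)\rceil+i_1},\qquad T=3\Big\lceil1+n(2^{i_0}+1)\lg\frac2\gamma+\frac{2B}\lambda\Big\rceil .$$

The quantities $Z,H,D,R$ are polynomial and do not depend on $i_0$. Also, $T\tau$ is at most $2^{-bi_0}$ times a polynomial in $n,K,L,i_0$. Choose the least $i_0$ for which

$$33n(D+1)RH^2Z\,T\tau\le1/4.\tag{2.6}$$

Then $1/\tau$, $N$, and $T$ are polynomial, and $\tau<1/(2R)$.

Let $\mathcal P$ be the polytope of candidates whose coarse coefficients lie in $[-2,2]$ and whose fine coefficients have $\ell_1$ norm at most $N\lambda+B$. For a claim $h$, let $\mathcal P_h^0$ consist of those $f\in\mathcal P$ that satisfy:

- claim $h$, with $f$ in place of $\sigma$ and the right-hand side halved;
- $f_j(0)\le2/R$ and $f_j(1)\ge-2/R$ for every active $j$;
- $f_j(0)\le\tau$ whenever $l_j=0$, and $f_j(1)\ge-\tau$ whenever $u_j=1$.

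Call a point of a convex body a *center* if every closed halfspace containing it contains at least a quarter of the body's volume. We use the following known result, obtained by averaging nearly uniform samples.

**Lemma 2.5** (see [2, 8, 11, 12]). *Let a full-dimensional rational polytope be given by a separation oracle and a bound on the encoding length of its defining inequalities. One can compute a rational point of the polytope that is a center with probability at least $1-\zeta$. The time is polynomial in the dimension, that bound, and $1/\zeta$.*

Whether a polytope given in this way has interior points is decidable in polynomial time [11].

**Algorithm 2.1.** *Stop as soon as any linesearch accepts a point.*

0. *Reset every coordinate to $(1/2,1)$.*
1. *If no coordinate is active, run the linesearch at $(t_1,\dots,t_n)$, and go to step 0 if it does not accept. Otherwise set $\mathcal P_h=\mathcal P_h^0$ for every open claim $h$.*
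2. *If some $\mathcal P_h$ has empty interior or has been cut $T$ times since step 1, reject one such claim, update the state, and go to step 1.*
3. *For each open claim compute $f^h\in\mathcal P_h$ by Lemma 2.5, with $\zeta=1/(4ZH^2T)$. Put $\theta_h=1/(4n)$ for end claims. For cell claims, choose $\theta_h$ independently and uniformly from $\{k\tau/(2H):k=0,\dots,1/\tau-1\}$. Set $f=\sum_h\theta_hf^h$.*
4. *Unless $f_j(0)<-\tau$ and $f_j(1)>\tau$ for every active $j$, go to step 0. Let $\xi_j^+$ be the first point where $f_j=\tau$, and $\xi_j^-$ the last earlier point where $f_j=-\tau$. Put $W_j=l_j+(u_j-l_j)[\xi_j^-,\xi_j^+]$.*
5. *Obtain $G$ from Lemma 2.3, with $\mathcal A$ the set of active coordinates. If $G=0$, go to step 0. Let $\xi_j=\xi_j^-$ if $G_j\ge0$, and $\xi_j=\xi_j^+$ otherwise. Define*
$$\Lambda(f')=\frac{\sum_jG_jM_jf'_j(\xi_j)}{\sum_j|G_j|M_j}.$$
6. *Round the coefficients of $\Lambda$ to a fixed polynomial number of binary digits, obtaining $\tilde\Lambda$ with $|\tilde\Lambda-\Lambda|\le\tau/4$ on $\mathcal P$. Choose $h$ with $\Lambda(f^h)\le-\tau$, replace $\mathcal P_h$ by $\mathcal P_h\cap\{\tilde\Lambda\ge-\tau/2\}$, and go to step 2.*

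The choice in step 6 is possible because $\Lambda(f)=-\tau$ and $\sum_h\theta_h\le1$.

The next lemma explains why $T$ cuts suffice, although $T$ may be much smaller than the dimension of $\mathcal P$.

**Lemma 2.6.** *If* (2.4) *holds, there is a set $\mathcal E\subset\mathcal P$ with $\operatorname{vol}\mathcal E\ge2^{-T/3}\operatorname{vol}\mathcal P$ such that*

$$\|f_j-\sigma_j\|_\infty\le\tau/4\quad\text{for all }f\in\mathcal E\text{ and all active }j.$$

*Moreover, $\mathcal E\subset\mathcal P_h^0$ for every true claim $h$.*

*Proof.* Let $c^*$ be the candidate interpolating $\sigma$ at the multiples of $2^{-i_1}$. By (2.5), its error is at most $\tau/8$. Each hat coefficient is the value of $\sigma_j$ at a midpoint minus the average of its values at the two ends. By monotonicity, all coefficients of $c^*$ lie in $[-1,1]$.

We first show that

$$\sum_k|c^*_{jik}|\le17KD_1^2\,2^{-ib}\qquad(i<i_1).\tag{2.7}$$

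Since $RM_j\ge\delta$, condition (T2) gives a piecewise polynomial $P$ within $2^{-2i_1}$ of $\sigma_j$, with at most $D_1$ pieces of degree at most $D_1$. Split $[0,1]$ into at most $D_1^2$ intervals on which $P$ is convex or concave. On the grid of step $2^{-i-1}$, the first differences of $P$ are bounded in absolute value by $e=4K2^{-ib}$.

Within one of these intervals, the second differences have a common sign, so their absolute values telescope to at most $2e$. Each division point affects at most three other second differences, each bounded by $2e$. The absolute second differences therefore sum to at most $8D_1^2e$. A hat coefficient is, up to sign, half of a second difference. Passing from $P$ to $\sigma_j$ changes the sum in (2.7) by at most $2^{i+1}2^{-2i_1}\le2^{-ib}$. This proves (2.7).

Now sum over $j$ and $i\ge i_0$, using $1-2^{-b}\ge b/2$ and $2^{-i_0b}=\tau2^{i_0}$. It follows that the fine part of $c^*$ has $\ell_1$ norm at most $B$.

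Let $\mathcal E$ consist of the vectors $c^*+w$ for which $\|w\|_\infty\le\gamma$ and the fine part of $w$ has $\ell_1$ norm at most $N\lambda$. Then $\mathcal E\subset\mathcal P$. Adding $w$ changes each function by at most $(i_1+1)\gamma=\tau/8$, which gives the required accuracy.

For a uniform point of the $\ell_1$ ball of radius $N\lambda$ in $\mathbb R^N$, a given coordinate exceeds $\gamma$ in absolute value with probability

$$\Big(1-\frac{\gamma}{N\lambda}\Big)_+^N\le\exp(-\gamma/\lambda)\le\frac1{2N}.$$

Hence

$$\frac{\operatorname{vol}\mathcal E}{\operatorname{vol}\mathcal P}\ge\frac12\Big(\frac\gamma2\Big)^{n(2^{i_0}+1)}\Big(\frac{N\lambda}{N\lambda+B}\Big)^N\ge\frac12\Big(\frac\gamma2\Big)^{n(2^{i_0}+1)}\exp(-B/\lambda)\ge2^{-T/3}.$$

Finally, (2.4) gives $\sigma_j(0)\le1/R$ and $\sigma_j(1)\ge-1/R$. Since $s_j$ has a zero, we also have $\sigma_j(0)\le0$ if $l_j=0$, and $\sigma_j(1)\ge0$ if $u_j=1$. Together with $\tau/4\le1/(8R)$, these inequalities prove the last assertion. □

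We can now prove the main result.

**Theorem 2.1.** *Fix $b\in(0,1]$. Let $F$ be continuous on $[0,1]^n$ and satisfy* (1.3) *with $(K,b)$-tame scales, and let $L$ satisfy* (2.1). *Then Algorithm 2.1, which has no access to the scales, stops with probability one at an $\varepsilon$-solution. Its expected number of evaluations and bit operations is polynomial in $n$, $K$, and $L$.*

*Proof.* Call the work between two visits to step 0 a *run*, and each execution of step 3 a *round*. By Lemma 2.4, a run has at most $ZHT$ rounds.

All states have polynomial encoding length, because each update multiplies a common denominator by at most $m/\eta$. The rounding in step 6 bounds the encoding length of the cuts. Thus every run takes polynomial time. By Lemma 2.2, it suffices to show that a run accepts with probability at least $1/2$.

Condition on everything that precedes the choice of the weights in some round. Fix an active $j$ and a point $\xi\in[0,1]$. Some open cell claim $h$ has $|f_j^h(\xi)|\ge1/(8R)$. Given the other weights, the inequality $|f_j(\xi)|\le\tau$ confines $\theta_h$ to an interval of length at most $16R\tau$. This interval contains at most $32RH+1$ of its $1/\tau$ possible values. Therefore

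$$\Pr\{|f_j(\xi)|\le\tau\}\le33RH\tau.\tag{2.8}$$

Call the round *clean* if, for every active $j$, we have $|f_j|>\tau$ at $0$, at $1$, and at all points corresponding to knots of $P_j$ in $[l_j,u_j]$. There are at most $n(D+1)$ such points. By (2.6) and (2.8), all rounds of the run are clean with probability at least $3/4$. All points computed in step 3 are centers with probability at least $3/4$. We show that the run accepts when both events occur.

Suppose that only false claims have been rejected so far, so that (2.4) holds. If $u_j<1$, the right end claim is open, and

$$f_j(1)\ge\frac1{4n}\cdot\frac18-\frac2R=\frac2R>\tau.$$

If $u_j=1$, then $f_j(1)\ge-\tau$, and cleanness gives $f_j(1)>\tau$. Similarly, $f_j(0)<-\tau$. Thus step 4 does not restart.

Since $|f_j|\le\tau$ on $[\xi_j^-,\xi_j^+]$, the interval $W_j$ contains no knot of $P_j$. Lemma 2.3 now gives $G\ne0$ and $\Lambda(\sigma)>0$, so step 5 does not restart. Moreover, $\tilde\Lambda\ge-\tau/2$ on the set $\mathcal E$ of Lemma 2.6. Hence the polytope of every true claim continues to contain $\mathcal E$.

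On the other hand, $\tilde\Lambda(f^h)\le-3\tau/4$ for the claim chosen in step 6. Its polytope therefore loses at least a quarter of its volume. Since $(3/4)^T<2^{-T/3}$, the polytope of a true claim can neither be cut $T$ times nor lose its interior. The next rejected claim is thus false as well.

By induction, the run either accepts early or reaches a state with no active coordinate in which (2.4) holds. In that state, $\|s(t_1,\dots,t_n)\|_\infty\le\delta/4$. This is incompatible with (2.2), so the linesearch in step 1 accepts. □

**Corollary 2.1.** *Fix $b\in(0,1]$. Let $\Phi:C\to C$ be $2^L$-Lipschitz in the maximum norm. Suppose that*

$$\sum_jw_j|\Phi_j(x)-x_j^*|^{p_j}\le\sum_jw_j|x_j-x_j^*|^{p_j}\quad\text{for all }x\in C,$$

*with unknown $x^*\in C$, weights $w_j\in[2^{-L},1]$, and real exponents $p_j\in[1+b,\bar p]$. Given $L$ and $\bar p$, one can find $x$ with $\|x-\Phi(x)\|_\infty\le2^{-L}$ in expected time polynomial in $n$, $\bar p$, and $L$.*

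*Proof.* Put $F(x)=x-\Phi(x)$, so that $r=F$. By convexity, (1.3) holds with

$$s_j(t)=(w_jp_j/\bar p)\operatorname{sgn}(t-x_j^*)\,|t-x_j^*|^{p_j-1},$$

and $s_j(1)-s_j(0)\ge2^{-L-\bar p}/\bar p$. It remains to check tameness. Write $\beta=p_j-1$ and ignore the leading factor, which is at most one.

For (T1), let $a$ be the largest distance from $x_j^*$ to a point of $J$.

- If $\beta\ge1$, then $s_j[I]\le\beta a^{\beta-1}|I|$ and $s_j[J]\ge a^{\beta-1}|J|/2$.
- If $\beta<1$ and $a\le2|J|$, then $s_j[I]\le2|I|^\beta$ and $s_j[J]\ge\beta|J|^\beta/2$.
- If $\beta<1$ and $a>2|J|$, the derivative varies by a factor of at most two on $J$.

For (T2), approximate by zero within distance $2^{-\lceil\ell/\beta\rceil}$ of $x_j^*$, and divide the remaining distances dyadically. On each piece, $s_j$ is a multiple, of modulus at most one, of $(1-v)^\beta$, where $v\in[0,1/2]$ is affine in $t$. The binomial series truncated at degree $k$ has error at most $2^{\beta+1-k}$.

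Thus $K=O(\bar p+1/b)$ suffices, and (2.1) holds with $L$ replaced by $O(L+\bar p)$. □

## 3. A lower bound for smooth scales

One might hope that scales close to $t-x_j^*$ would always be easy. The next theorem rules this out. It counts only exact evaluations of $F$ and allows arbitrary computation between them.

**Theorem 3.1.** *Fix $n=2^d$ with $d\ge1$, an integer $k\ge1$, and $\kappa\in(0,1/2)$. Let $\mathcal F_\varepsilon$ consist of the maps $F:C\to[-1,1]^n$ such that:*

- *$F$ is $(1/\varepsilon)$-Lipschitz in the maximum norm;*
- *VI$(F,C)$ has a unique solution $x^*$;*
- (1.3) *holds, strictly for $x\ne x^*$, with $C^\infty$ scales satisfying $\|s_j-(\,\cdot-x_j^*)\|_{C^k[0,1]}\le\kappa$.*

*There is $c>0$ such that, for all sufficiently small $\varepsilon$, the following holds. Any randomized method that finds an $\varepsilon$-solution with probability at least $1/2$ for each $F\in\mathcal F_\varepsilon$ needs, in the worst case, at least*

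$$c\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^{d+1}$$

*evaluations.*

*Proof.* The map will compare the scale values of two groups of coordinates only after the values within each group have been nearly equalized.

*Step 1: the scales.* For a large integer $\ell$, define

$$h_{d+1}=2^{-\ell},\qquad\alpha_i=2^{-\ell}h_{i+1}^k,\qquad h_i=2^{-\ell}\alpha_i\qquad(i=d,\dots,1).$$

Take the largest $\ell$ with $h_1\ge4n\varepsilon$. Since $\lg(1/h_1)$ is a fixed multiple of $\ell$, we have $\ell=\Theta(\log(1/\varepsilon))$.

Consider the complete binary tree with leaves $1,\dots,n$. For an internal node $v$, let $v_-$ and $v_+$ be the first leaves of its left and right subtrees. Fix a smooth function $\chi\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{m\in\mathbb Z}\chi(t-m)=1$. For $v$ of height $i$, put

$$\psi_v(t)=t+\sum_{m\in\mathbb Z}c_{vm}\,\chi(t/h_{i+1}-m).$$

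The coefficients $c_{vm}$ are independent and uniform on $[0,\alpha_i]$. Choose $y$ independently and uniformly in $[1/4,3/4]$. Define, on $\mathbb R$,

$$s_1(t)=t-y,\qquad s_{v_+}=s_{v_-}\circ\psi_v .$$

Every leaf other than $1$ equals $v_+$ for exactly one $v$, so this defines all the $s_j$.

The $C^k$ norm of $\psi_v(t)-t$ is $O(2^{-\ell})$, and each $s_j$ involves at most $d$ compositions. For large $\ell$, therefore, $s_j$ restricts to a scale with a zero $x_j^*\in(0,1)$ and satisfies the required $C^k$ bound. Also, all $s_j'$ and $\psi_v'$ lie in $[1/2,2]$.

*Step 2: the map.* Let $[t]_i$ denote $t$ rounded down to a multiple of $h_i$. At a grid point $z\in C\cap h_1\mathbb Z^n$, the *test* of a node $v$ of height $i$ examines

$$[z_{v_-}]_i-\psi_v([z_{v_+}]_i).$$

It *passes* if this number lies in $[-8h_i,8h_i]$. Otherwise it fails, and its outcome is the sign of the number. A final test, of height $d+1$, treats $[z_1]_{d+1}-y$ in the same way.

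Order the tests by increasing height, breaking ties in a fixed way. If the first failure occurs at $v$ with sign $\omega$, let $g_z=\omega(e_{v_-}-e_{v_+})$. If it occurs at the final test, let $g_z=\omega e_1$. In either case,

$$\langle g_z,s(x)\rangle\ge h_1\quad\text{whenever }\|x-z\|_\infty\le h_1.\tag{3.1}$$

Indeed, a failure at $v$ gives $\omega(x_{v_-}-\psi_v(x_{v_+}))\ge8h_i-2h_i-4h_i$, and $s_{v_-}'\ge1/2$. A failure at the final test gives $\omega(x_1-y)\ge6h_{d+1}$.

If every test passes, call $z$ *successful* and put $g_z(x)=s(x)$. Let $\lambda_z(x)$ be the barycentric coordinates in the Kuhn triangulation of the grid, and define

$$F(x)=\sum_z\lambda_z(x)\,g_z(x).$$

Then $\|F\|_\infty\le1$. The Lipschitz constant of $F$ is at most $3n/h_1+2\le1/\varepsilon$. By (3.1), $\langle F(x),s(x)\rangle>0$ for $x\ne x^*$.

We also have

$$F_j(x)s_j(x_j)\le2|r_j(x)|.\tag{3.2}$$

If both factors on the left are positive, this follows from $r_j=\min\{F_j,x_j\}$ and $s_j(x_j)\le\min\{1,2x_j\}$. The negative case is symmetric, and the other cases are trivial.

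A solution of VI$(F,C)$ exists by Brouwer's theorem, and (3.2) shows that it can only be $x^*$. Hence $F\in\mathcal F_\varepsilon$.

By (3.1) and (3.2), $\|r(x)\|_\infty\ge h_1/(2n)>\varepsilon$ on any simplex without a successful vertex. A method with $q$ evaluations can therefore be simulated by querying grid vertices, including those of a simplex containing its output, and stopping at the first successful one. This uses at most $Q=(n+1)(q+1)$ queries and finds a successful point with probability at least $1/2$. We may assume $Q\le\ell^{d+1}$, since otherwise there is nothing to prove.

*Step 3: passing a test requires many nearby values.* Say that a query *reaches* height $i$ if it passes all lower tests. We may let it reveal the outcomes at every height that it reaches.

For $v$ of height $i$, let $S_v$ be the set of numbers $[z_{v_-}]_i$ and $[z_{v_+}]_i$ arising from queries that reach height $i$. Let $Y_v$ be the set of integers $m$ for which such a query passes the test of $v$ and has

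$$\chi([z_{v_+}]_i/h_{i+1}-m)\ge1/2.$$

Every passing query has at least one such $m$. Put

$$U_m=[(m-2)h_{i+1},(m+2)h_{i+1}],\qquad u=\lfloor\ell/(8\lg\ell)\rfloor.$$

Since $\alpha_i+8h_i\le h_{i+1}$, both numbers of that query lie in $U_m$. We claim that, with probability $1-o(1)$,

$$|S_v\cap U_m|>u\quad\text{for all }v\text{ and all }m\in Y_v.\tag{3.3}$$

Fix $v,m$, and condition on all randomness except $c_{vm}$, including that of the method. Only the test of $v$ can depend on $c_{vm}$, and it can do so only when both of its numbers lie in $U_m$. Let $X_1\subset X_2\subset\cdots$ be the successive nonempty values of $S_v\cap U_m$ during the simulation. The existence and the value of $X_1$ do not depend on $c_{vm}$.

For a fixed ordered pair of numbers, the outcome changes at most twice as $c_{vm}$ increases. If $|X_j|\le u$, the pairs from $X_j$ therefore have at most $3u^2$ patterns of outcomes. The set $X_j$ and its pattern determine the simulation up to the choice of the query that creates $X_{j+1}$. It follows that at most

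$$\sum_{j=1}^u(3u^2)^{j-1}\le(3u^2)^u$$

different sets $X_j$ of size at most $u$ occur as $c_{vm}$ varies.

If (3.3) fails for $v,m$, one of at most $u^2(3u^2)^u$ fixed pairs must pass, with $c_{vm}$ having weight at least $1/2$. Each pair confines $c_{vm}$ to an interval of length at most $32h_i$. This has probability at most $32\cdot2^{-\ell}$. Thus the probability of failure for $v,m$ is at most

$$32u^2(3u^2)^u\,2^{-\ell}\ \Pr\{S_v\cap U_m\ne\emptyset\}.$$

Each number belongs to at most five intervals $U_m$, so the last probabilities sum over $m$ to at most $10Q$. Since $(3u^2)^u\le2^{\ell/4}$, summing over $v$ proves (3.3).

For the final test, let $S_*$ be the set of values $[z_1]_{d+1}$ from queries reaching it. Condition on everything except $y$. There are three outcomes, so the first $u$ distinct values range over at most $3^u$ numbers. Each passes with probability at most $32\cdot2^{-\ell}$. Hence success with $|S_*|\le u$ has probability $o(1)$.

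*Step 4: counting queries.* For large $\ell$, there is a successful execution in which (3.3) holds and $|S_*|>u$. Let $N_i$ be the sum of $|S_v|$ over the nodes of height $i$, and put $N_{d+1}=|S_*|$.

By (3.3), $|Y_v|\le5|S_v|/u$. Each number counted in $N_{i+1}$ has the form $[z_{v_-}]_{i+1}$, where $v$ has height $i$ and the query passed the test of $v$. For each $m\in Y_v$ there are at most five such numbers. Therefore

$$N_{i+1}\le5\sum_{v\text{ of height }i}|Y_v|\le\frac{25}{u}N_i .$$

Since $N_1\le nQ$, we obtain $u<(25/u)^d\,nQ$. Thus $Q>u^{d+1}/50^d$, which proves the theorem. □

The scales in Theorem 3.1 satisfy (T1) with $K=4$ and $b=1$, and (2.1) holds with $L=O(\log(1/\varepsilon))$. Because $d$ is arbitrary, no polynomial in $n$ and $L$ bounds the number of evaluations on these problems. By Markov's inequality, the same is true of the expected number. Hence (T2) cannot be removed from Theorem 2.1, or replaced by a bound on finitely many derivatives.

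## 4. Concluding remarks

On a box, the separation idea of [17] leads to polynomial complexity even when the Minty condition holds only after an unknown tame change of variables. Some restriction on that change is necessary: an arbitrarily small $C^k$ distortion can force the exponent of $\log(1/\varepsilon)$ to grow with the dimension.

Algorithm 2.1 is a complexity result. Its polynomial has a large degree, which grows as $b\to0$, and we report no computations. We do not know whether randomization or condition (T1) can be avoided, or whether the exponent $1+\lg n$ in Theorem 3.1 is sharp.
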